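# Auditing Maximal Correlation for Smooth Continuous Attributes: Infinitely Many Elbows under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to distinguish a Hirschfeld-Gebelein-Rényi (HGR) maximal correlation of at most $\varepsilon$ from one of at least $\varepsilon+\delta$. We assume an $s$-Hölder density on the unit square with marginals bounded below. The test need only accept laws with a bounded number of canonical correlations above $\varepsilon/2$. For small $\varepsilon$, $\delta\le\varepsilon$ and $s\ge1/4$, the answer is, up to logarithmic factors,

$$\sup_{j\ge1}\ \big(\varepsilon^{1-1/j}\delta^{1/j}\big)^{-2-(1-1/j)/s}.$$

The formula also holds for $s<1/4$ if the marginals are uniform or if $\delta\ge\varepsilon^{4s+2}$. Its exponent has infinitely many elbows. The lower bound hides a chain of $j$ weak correlations in the density, and the upper bound estimates a truncated sum over such chains.

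## 1. Introduction

A fairness requirement can only be enforced if it can be checked from data. Mary, Calauzènes & El Karoui (2019) measure the dependence between a prediction $U$ and a continuous sensitive attribute $V$ by the HGR coefficient. They point out that a regulator can compare this coefficient with an absolute threshold.

In practice such a comparison involves two numbers: the threshold $\varepsilon$, and the smallest violation $\delta$ that must be caught. A strict rule makes both small, so the cost of an audit has to be understood as a function of the pair.

Statistically, HGR is the norm of an integral operator (Rényi, 1959; Witsenhausen, 1975). For categorical variables, Mary et al. prove that its plug-in estimate is $\sqrt n$-consistent and asymptotically normal when the relevant singular value is simple. For continuous variables they propose a kernel estimate and a $\chi^2$ upper bound, without rates.

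Our first contribution is a lower bound that limits every possible replacement of these estimates on Hölder classes. For each $j$ we build two families of densities that differ in the sign of a hidden chain of $j$ correlations. Every length $j\ge2$ gives the hardest example for some range of $(\varepsilon,\delta)$.

Our second contribution is an audit that matches this bound up to logarithms. It is guaranteed to accept compliant laws that satisfy a spectral gap condition, and it rejects violations without any such condition. The match holds with unknown marginals when $s\ge1/4$ or $\delta\ge\varepsilon^{4s+2}$, and with uniform marginals for all $s>0$.

Section 2 states the result. Section 3 builds the audit and discusses earlier work. Section 4 gives the hard examples.

## 2. HGR as an Audit Criterion

### 2.1. Setting

Fix $s>0$, $L\ge2$ and an integer $m\ge1$. Constants $c,C,\varepsilon_0>0$ depend only on these, and $c,C$ may change from line to line.

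Put $D=\lceil s\rceil$. The Hölder norm $\|\cdot\|_s$ is the maximum of the sup norms of the derivatives of order at most $D-1$ and the $(s-D+1)$-Hölder seminorms of those of order $D-1$. Let $\mathcal P$ be the set of densities $\pi$ on $[0,1]^2$ with $\|\pi\|_s\le L$ and marginals $\pi_U,\pi_V\ge1/L$. Let $\mathcal P_{\rm unif}$ be the subset with uniform marginals.

Let $T$ be the operator on $L^2[0,1]$ with kernel

$$\frac{\pi(u,v)-\pi_U(u)\pi_V(v)}{\sqrt{\pi_U(u)\pi_V(v)}} .$$

Its singular values $\tau_1\ge\tau_2\ge\cdots$ are the canonical correlations. Witsenhausen's characterization reads $\mathrm{HGR}=\|T\|=\tau_1$, and the penalty of Mary et al. is $\chi^2=\sum_i\tau_i^2$.

**Definition 2.1 (Audit).** *An $(\varepsilon,\delta)$-audit for a class of densities is a possibly randomized test based on i.i.d. observations which, for each density in the class,*

- *accepts with probability at least $2/3$ if $\tau_1\le\varepsilon$ and $\tau_{m+1}\le\varepsilon/2$;*
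- *rejects with probability at least $2/3$ if $\tau_1\ge\varepsilon+\delta$.*

*We write $n^*$ for the least sample size of such a test.*

**Note on the gap.** For $m=1$, the condition on $\tau_{m+1}$ is a quantitative version, near the threshold, of the multiplicity assumption of Mary et al. For $m\ge3$, every law with $\chi^2\le\varepsilon^2$ satisfies both acceptance conditions.

### 2.2. The Sample Complexity

Throughout, $\gamma=\delta/\varepsilon$ and $\ell=\log(e/\delta)$. Define

$$a_j=\varepsilon\gamma^{1/j},\qquad N_j=a_j^{-2-(1-1/j)/s},\qquad N=\sup_{j\ge1}N_j .$$

Thus $N_1=\delta^{-2}$, $N_2=(\varepsilon\delta)^{-1-1/(4s)}$, and $N_j\to N_\infty:=\varepsilon^{-2-1/s}$.

**Theorem 2.2.** *For $0<\delta\le\varepsilon\le\varepsilon_0$,*

$$c\,\ell^{-1-1/s}N\le n^*(\mathcal P_{\rm unif})\le C\ell^{C}N,$$

$$n^*(\mathcal P_{\rm unif})\le n^*(\mathcal P)\le C\ell^C\big(N+\delta^{-1/(2s)}\big).$$

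*Moreover, $n^*(\mathcal P_{\rm unif})\ge cN_\infty$, and $n^*(\mathcal P_{\rm unif})\ge c\,j^{-1-1/s}N_j$ for every $j\ge1$.*

The term $\delta^{-1/(2s)}$ is at most $N_1$ when $s\ge1/4$, and at most $N_\infty$ when $\delta\ge\varepsilon^{4s+2}$.

**Corollary 2.2.1.** *Fix $t\ge0$, let $\delta=\varepsilon^{1+t}$, and let $\varepsilon\to0$. Put*

$$t_j=\Big(2s+1-\frac1j-\frac1{j+1}\Big)^{-1},$$

*with $t_0=\infty$, and with $t_1=\infty$ if $s\le1/4$. Then $n^*(\mathcal P_{\rm unif})=\varepsilon^{-e(t)+o(1)}$, where*

$$e(t)=\begin{cases}2+1/s,& t\le 1/(2s+1),\\[2pt] (1+t/j)\big(2+(1-1/j)/s\big),& t_j\le t\le t_{j-1}.\end{cases}$$

*The same holds for $\mathcal P$ if $s\ge1/4$ or $t\le4s+1$. For both classes and every $s>0$, the exponent therefore has infinitely many elbows, accumulating at $t=1/(2s+1)$.*

*Proof.* The exponent of $N_j$ is the value at $x=1/j$ of $(1+tx)(2s+1-x)/s$. The case $t=0$ is immediate. For $t>0$ this is a concave parabola with vertex $(2s+1-1/t)/2$. If the vertex is nonpositive, the supremum is approached as $x\to0$. Otherwise it is attained at the nearest point $1/j$. The vertex is midway between $1/j$ and $1/(j+1)$ exactly when $t=t_j$. □

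For Lipschitz densities ($s=1$) with unknown marginals this gives:

| $t$ | $[0,\frac13]$ | $\cdots$ | $[\frac{20}{51},\frac{12}{29}]$ | $[\frac{12}{29},\frac6{13}]$ | $[\frac6{13},\frac23]$ | $[\frac23,\infty)$ |
|---|---|---|---|---|---|---|
| $e(t)$ | $3$ | $\cdots$ | $\frac{11}4(1+\frac t4)$ | $\frac83(1+\frac t3)$ | $\frac52(1+\frac t2)$ | $2(1+t)$ |

**Note on free precision.** Up to logarithms, a sample just large enough to audit $\varepsilon$ against $2\varepsilon$ already suffices for the much smaller margin $\delta=\varepsilon^{1+1/(2s+1)}$.

**Note on plug-in bounds.** The conservative bound in Lemma 2.3 of Mary et al. controls the error in HGR by the error in the whole matrix. On our classes, estimating $T$ with operator error below $\delta/2$ yields a $(\delta,\delta)$-audit, so it requires $c\delta^{-2-1/s}$ observations. This is polynomially more than $N$ for every fixed $t>0$.

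### 2.3. Statistical Estimation of the Operator

Let $E_K$ be the orthogonal projection onto functions that are polynomials of degree less than $D$ on each of $K$ equal cells. The kernel of $T$ has Hölder norm at most $C$, so Taylor's theorem gives

$$\|(\mathrm{Id}-E_K)T\|+\|T(\mathrm{Id}-E_K)\|\le CK^{-s}.\tag{1}$$

The audit uses one crude estimate in operator norm, and several estimates that are accurate in each fixed direction.

**Lemma 2.3.** *Let $\pi\in\mathcal P$ and $r=\min(s,1)$.*

*(a) Let $k\ge C\varepsilon^{-1/s}$ be a power of two. From $Ck\varepsilon^{-2}\log(2k)$ observations one can compute $T_0=E_kT_0E_k$ such that, with probability at least $0.9$,*

$$\|T_0-T\|\le(\varepsilon+\|T\|)/200 .$$

*(b) Let $0<\zeta\le1$ and $n\ge C\zeta^{-1/r}\log(e/\zeta)$. From at most $4n$ observations in expectation one can compute a random bilinear form $\widehat T$, whose mean is an operator $\widetilde T$, such that*

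$$\|\widetilde T-T\|\le\zeta\|T\|,\qquad \big|\|\widetilde T\|-\|T\|\big|\le\zeta^2,\qquad \operatorname{Var}\widehat T(f,g)\le \frac Cn\|f\|^2\|g\|^2 .$$

*On $\mathcal P_{\rm unif}$, (b) holds with $\widetilde T=T$ for every $n\ge1$.*

The proof is in the Appendix.

## 3. A Near-Optimal Audit

This section proves the upper bounds of Theorem 2.2. The *dilation* of an operator $A$ is $\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$, and its largest eigenvalue is $\|A\|$. The projections $E_K$ act on both summands.

**Lemma 3.1 (Schur complement).** *Let $H$ be symmetric on a finite-dimensional space $X\oplus Y$, let $\lambda>\|H_{YY}\|$, and put $F=H_{XX}+H_{XY}(\lambda-H_{YY})^{-1}H_{YX}$. For $x\in X$,*

$$\max_{y\in Y}\ \langle x+y,(H-\lambda)(x+y)\rangle=\langle x,(F-\lambda)x\rangle,$$

*and the maximum is attained at $y=(\lambda-H_{YY})^{-1}H_{YX}x$.*

*Proof.* Complete the square in $y$. □

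### 3.1. Reduction to a Matrix of Bounded Size

Let $B\ge0$ be the least integer with $2^{-sB}\le\sqrt\gamma$, and put

$$\theta=\frac1{10(B+1)}\ge \frac c\ell,\qquad \zeta=\frac{4^{-s}\theta\sqrt\delta}{10}.$$

Let $k$ be the least power of two above $C(\theta\varepsilon)^{-1/s}$, with $C$ large, and let $K_b=2^bk$.

**Pilot step.** Compute $T_0$. Reject if $\|T_0\|>2\varepsilon$ or if $T_0$ has more than $m$ singular values above $0.55\varepsilon$.

We condition on a pilot sample for which Lemma 2.3(a) succeeds. A law that must be accepted is then not rejected, since $\|T_0-T\|\le\varepsilon/100$. Any law that is not rejected has $\|T\|\le3\varepsilon$ and $\|T_0-T\|\le\varepsilon/50$. We assume this from now on.

**Truncation.** Take $\widetilde T$ from Lemma 2.3(b), with $n$ to be chosen below. Then $\|\widetilde T-T\|\le3\varepsilon\zeta$, and hence $\|\widetilde T-T_0\|\le\varepsilon/20$. Since $2^{-s(B+1)}\ge4^{-s}\sqrt\delta$, (1) gives

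$$\|(\mathrm{Id}-E_{K_b})\widetilde T\|,\ \|\widetilde T(\mathrm{Id}-E_{K_b})\|\le\theta\varepsilon\,2^{-s(b+1)}\qquad(0\le b\le B).\tag{2}$$

Let $\overline T=E_{K_B}\widetilde TE_{K_B}$. By Pythagoras' theorem on each side and (2),

$$\|\widetilde T\|^2-2\theta^2\varepsilon\delta\le\|\overline T\|^2\le\|\widetilde T\|^2 .$$

Also $|\|\widetilde T\|-\tau_1|\le\delta/8$. Thus $\tau_1\le\varepsilon$ implies $\|\overline T\|\le\varepsilon+\delta/4$, and $\tau_1\ge\varepsilon+\delta$ implies $\|\overline T\|\ge\varepsilon+3\delta/4$.

Let $H$ be the dilation of $\overline T/(\varepsilon+\delta/4)$, acting on the range of $E_{K_B}$. It remains to distinguish

$$\lambda_{\max}(H)\le1\qquad\text{from}\qquad\lambda_{\max}(H)\ge1+0.4\gamma.\tag{3}$$

**Elimination.** Let $P$ project onto the eigenvectors of the dilation of $T_0$ whose eigenvalues exceed $0.55\varepsilon$ in absolute value. Let $R=\mathrm{Id}-P$. Then $\operatorname{rank}P\le2m$ and $\|RH\|\le0.55+0.05=0.6$. The Schur complement on the range of $P$, at $\lambda=1$, is

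$$F=\sum_{j\ge1}PH(RH)^{j-1}P .$$

In the first case of (3), Lemma 3.1 gives $\langle x,Fx\rangle\le1$ for all unit $x$ in the range of $P$. In the second case, applying it to a top eigenvector of $H$ gives such a unit vector with $\langle x,Fx\rangle\ge1+0.4\gamma$.

It therefore suffices to find $\widehat F$ with $\|\widehat F-F\|<0.2\gamma$. The audit accepts exactly when $\langle x,\widehat Fx\rangle\le1+0.2\gamma$ for all unit $x$ in the range of $P$.

### 3.2. Estimating a Sum over Paths

Write $R=\sum_{b=0}^B\Pi_b$, where $\Pi_0=E_k-P$ and $\Pi_b=E_{K_b}-E_{K_{b-1}}$. By (2), $\|\Pi_bH\|\le\theta2^{-sb}$ for $b\ge1$.

A *path* of length $j$ is a sequence $\mathbf b=(b_0,\dots,b_j)$ in $\{0,\dots,B\}$ with $b_0=b_j=0$. Then $F=\sum_{\mathbf b}W_{\mathbf b}$, where

$$W_{\mathbf b}=PH\Pi_{b_1}H\cdots\Pi_{b_{j-1}}HP .$$

Give step $i$ the cost $c_i=\max(b_{i-1},b_i)$. Give it the weight $w_i=0.6$ if $c_i=0$, and $w_i=\theta$ otherwise. For $j\ge2$, the $i$-th copy of $H$, together with its two neighbouring projections, has norm at most $w_i2^{-sc_i}$. Summing over one index at a time, the paths of length $j$ satisfy

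$$\sum_{\mathbf b}\prod_iw_i\le0.7^j,\qquad\sum_{\mathbf b}\prod_i(w_i+\theta)\le0.8^j.\tag{4}$$

Choose $J\le C\ell$ with $\sum_{j>J}0.7^j\le\gamma/100$. We *keep* a path if

$$j\le J\qquad\text{and}\qquad2^{-s\sum_ic_i}\ge\gamma/100.\tag{5}$$

From $J$ fresh independent copies of $\widehat T$ we obtain estimates $\widehat H_i=H+Z_i$. The $Z_i$ are independent and centred, and

$$\mathbb E\langle x,Z_iy\rangle^2\le v\|x\|^2\|y\|^2,\qquad v=C/(n\varepsilon^2).$$

Our estimator is

$$\widehat F=\sum_{\mathbf b\text{ kept}}P\widehat H_1\Pi_{b_1}\widehat H_2\cdots\Pi_{b_{j-1}}\widehat H_jP .$$

**Lemma 3.2.** *If $n\ge C\ell^{2+1/s}N$, then $\|\widehat F-F\|\le0.13\gamma$ with probability at least $0.99$.*

*Proof.* **Bias.** The mean of $\widehat F$ is the sum of $W_{\mathbf b}$ over the kept paths, which include the path of length one. By (4) and (5),

$$\|\mathbb E\widehat F-F\|\le\frac\gamma{100}\Big(1+\sum_{j\ge2}0.7^j\Big)\le0.03\gamma .$$

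**One noise term.** Fix a kept path and expand each $\widehat H_i=H+Z_i$. A nonempty set $S=\{i_1<\dots<i_q\}$ of steps contributes

$$X_{\mathbf b,S}=A_0Z_{i_1}A_1\cdots Z_{i_q}A_q ,$$

where the $A_h$ are deterministic and $\prod_h\|A_h\|\le\prod_{i\notin S}w_i$.

The matrices $A_0$ and $A_q$ contain the factor $P$, so they have rank at most $2m$. For $0<h<q$, the matrix $A_h$ begins with the projection following step $i_h$ and ends with the projection preceding step $i_{h+1}$. Hence

$$\operatorname{rank}A_h\le2Dk\,2^{\min(c_{i_h},\,c_{i_{h+1}})}.$$

Choose a step of largest cost in $S$. In each consecutive pair, bound the minimum by the cost of the member farther from that step. Each of the other steps is used once, so

$$\sum_{h=1}^{q-1}\min(c_{i_h},c_{i_{h+1}})\le\sum_{i\in S}c_i-\max_{i\in S}c_i\le\Big(1-\frac1q\Big)\sum_{i=1}^jc_i.\tag{6}$$

For fixed $A,A'$, singular value decompositions show that $\mathbb E\|AZ_iA'\|_F^2\le v\|A\|_F^2\|A'\|_F^2$ in Frobenius norm. We apply this successively, using independence, and bound $\|A_h\|_F^2$ by $\operatorname{rank}(A_h)\|A_h\|^2$. With (5) and (6) we get

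$$\mathbb E\|X_{\mathbf b,S}\|_F^2\le4m^2v^q(2Dk)^{q-1}\Big(\frac{100}\gamma\Big)^{\frac{q-1}{qs}}\prod_{i\notin S}w_i^2 .$$

Now $k\le C(\ell/\varepsilon)^{1/s}$ and $N_q^{\,q}=\varepsilon^{-2q-(q-1)/s}\gamma^{-2-(q-1)/(qs)}$. The last bound is therefore at most

$$\gamma^2\Big(\frac{C\ell^{1/s}N_q}n\Big)^q\prod_{i\notin S}w_i^2\ \le\ \Big(\frac\gamma{400}\,\theta^q\prod_{i\notin S}w_i\Big)^2,$$

by the assumption on $n$.

**Summation.** Minkowski's inequality and (4) give

$$\big(\mathbb E\|\widehat F-\mathbb E\widehat F\|_F^2\big)^{1/2}\le\frac\gamma{400}\sum_{j\ge1}0.8^j=\frac\gamma{100}.$$

By Markov's inequality, the fluctuation exceeds $0.1\gamma$ with probability at most $0.01$. □

*Proof of the upper bounds in Theorem 2.2.* The pilot uses at most $C\ell^{1+1/s}N_\infty$ observations. The remaining steps use at most $4Jn$ in expectation.

On $\mathcal P_{\rm unif}$, the only constraint on $n$ is that of Lemma 3.2. On $\mathcal P$, Lemma 2.3(b) is also satisfied once $n\ge C\ell^C\delta^{-1/(2r)}$, and $\delta^{-1/(2r)}\le\delta^{-1/(2s)}+N_1$.

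To obtain a fixed sample size, stop if ten times the expected number of observations is exceeded. The total error probability is at most $0.1+0.01+0.1<1/3$. □

### 3.3. State of the Art

HGR is usually estimated by alternating conditional expectations (Breiman & Friedman, 1985), random features (Lopez-Paz et al., 2013), kernel density estimates (Mary et al., 2019) or neural networks (Grari et al., 2019). Huang (2010) uses a conditional version to test exact conditional independence.

The closest minimax results come from three lines of work.

- Thépaut & Verzelen (2021) find the worst-case rate $(pq)^{1/4}$ for estimating the operator norm of a $p\times q$ matrix in Gaussian noise. Section 4.1 is a smooth version of their rank-one construction, analysed by the classical second moment method.
- Ingster (2001) and Kania et al. (2025) study testing with a nonzero tolerance for $\ell_p$ norms. The latter show that, for even $p$, the detectable margin can shrink as the tolerance grows.
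- The terms $N_1$ and $N_2$ have the form familiar from smooth functionals, with their elbow at $s=1/4$ (Bickel & Ritov, 1988; Birgé & Massart, 1995). Chaubet & Divol (2025) develop this theory for spectra of weighted Laplace operators.

To our knowledge, the joint dependence on $(\varepsilon,\delta)$ and the regimes $3\le j<\infty$ are new.

Truncating a multilinear estimator jointly over several resolutions goes back to Kerkyacharian & Picard (1996) and Robins et al. (2008). The information bound in Section 4.3 uses the percolation method of Polyanskiy & Wu (2020) and Abbe & Boix-Adserà (2020).

## 4. Hard Examples

Fix a smooth $\varphi$, compactly supported in $(0,1)$ and antisymmetric about $1/2$, with $\int\varphi^2=1$. For an interval $I$, let $\varphi_I$ be its affine rescaling to $I$, normalized in $L^2$. A *random wave* on $K$ disjoint cells is $K^{-1/2}\sum_I\xi_I\varphi_I$, with independent uniform signs $\xi_I$. Since $\int\varphi=0$, all the densities below have uniform marginals.

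### 4.1. A Single Hidden Correlation

Let $h,h'$ be independent random waves on the partition of $[0,1]$ into $K=\lfloor c\varepsilon^{-1/s}\rfloor$ equal cells. Put $\pi=1+2\varepsilon h(u)h'(v)$. Then $\|\pi-1\|_s\le C\varepsilon K^s\le1/2$ and $\tau_1=2\varepsilon$. An audit must reject $\pi$ and accept the uniform density.

Let $S,S'$ be independent sums of $K$ uniform signs, and let $x=4n\varepsilon^2/K\le1/2$. The likelihood ratio of the $n$-sample mixture against the uniform law has second moment

$$\mathbb E\Big(1+\frac{4\varepsilon^2SS'}{K^2}\Big)^n\le\mathbb Ee^{xSS'/K}\le\mathbb Ee^{x^2S^2/(2K)}\le(1-x^2)^{-1/2}.$$

The total variation distance is then below $0.2$, whereas an audit needs at least $1/3$. Hence

$$n^*(\mathcal P_{\rm unif})\ge cN_\infty.\tag{7}$$

### 4.2. A Hidden Chain

Fix $j\ge1$ and put $a=\varepsilon(8\gamma)^{1/j}$, so that $a_j\le a\le8a_j$. Let $K=1$ if $j=1$. Otherwise let

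$$K=\lfloor c_0a^{-1/s}j^{-1-1/s}\rfloor$$

for a small constant $c_0$. We assume for now that

$$a\le\varepsilon/8\qquad\text{and}\qquad K\ge1.\tag{8}$$

Let $f_1,f_2$ be $\varphi_{[0,1/4]},\varphi_{[1/4,1/2]}$ as functions of $u$, and let $g_1,g_2$ be the same functions of $v$. Put $f=(f_1+f_2)/\sqrt2$ and $g=(g_1+g_2)/\sqrt2$.

Cut $[1/2,1]$ into $j$ blocks of $K$ equal cells. For $0<i<j$, let $h_i$ be an independent random wave on block $i$. It is a function of $v$ for odd $i$ and of $u$ for even $i$.

The ends of the chain are $h_0=f_1$ and $h_j=\sigma e$. Here $\sigma=\pm1$, and $e=g_2$ for odd $j$, while $e=f_2$ for even $j$. Define

$$\pi_\sigma=1+\mu f(u)g(v)+a\sum_{i=1}^jh_{i-1}h_i.\tag{9}$$

The dilation of the associated operator is

$$H_\sigma=\mu(fg^*+gf^*)+a\sum_{i=1}^j(h_{i-1}h_i^*+h_ih_{i-1}^*).$$

The vectors $f_1,f_2,g_1,g_2,h_1,\dots,h_{j-1}$ are orthonormal in the dilated space. The spectrum therefore depends on $\sigma$ but not on the signs $\xi_I$. The second term is $a$ times the adjacency matrix of a path, so it has norm at most $2a$. By continuity we can choose $\mu\in[\varepsilon-2a,\varepsilon+2a]$ with $\lambda_{\max}(H_-)=\varepsilon$.

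**Lemma 4.1.** *Under (8), all the densities (9) lie in $\mathcal P_{\rm unif}$, are at least $1/2$, and have $\tau_2\le\varepsilon/4$. Moreover $\mathrm{HGR}(\pi_-)=\varepsilon$ and $\mathrm{HGR}(\pi_+)\ge\varepsilon+\delta$.*

*Proof.* The last term of (9) is a sum of smooth bumps on disjoint rectangles. Its derivatives of order $p\le D$ are bounded by $Caj(jK)^p$. Its Hölder norm is thus at most $Caj(jK)^s$, which is at most $Cc_0^s$ for $j\ge2$ and at most $Ca$ for $j=1$. So $\|\pi_\sigma-1\|_s\le1/2$ when $c_0$ and $\varepsilon_0$ are small. The operator is within $2a$ of a rank-one operator, which gives $\tau_2\le2a\le\varepsilon/4$.

Apply Lemma 3.1 with $\lambda=\varepsilon$, $X=\operatorname{span}(f_1,f_2,g_1,g_2)$ and $Y=\operatorname{span}(h_1,\dots,h_{j-1})$. We claim that the Schur complements satisfy

$$F_\sigma=\mu(fg^*+gf^*)+\Delta_\sigma,\qquad\|\Delta_\sigma\|\le a,\qquad F_+-F_-=2\kappa(f_1e^*+ef_1^*),$$

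with $\kappa\ge8\delta$. For $j=1$ this is immediate, with $\kappa=a=8\delta$.

For $j\ge2$, let $\mathcal A$ be the adjacency matrix of the path on $1,\dots,j-1$. The block coupling $X$ to $Y$ has norm at most $2a$, so $\|\Delta_\sigma\|\le4a^2/(\varepsilon-2a)\le a$. The Neumann series of $(\varepsilon-a\mathcal A)^{-1}$ has nonnegative entries, so

$$\kappa=a^2\big[(\varepsilon-a\mathcal A)^{-1}\big]_{1,j-1}\ge a^j/\varepsilon^{j-1}=8\delta .$$

This proves the claim.

By Lemma 3.1, $\lambda_{\max}(F_-)=\varepsilon$. Let $z$ be a corresponding unit eigenvector, and let $z_\perp$ be its component orthogonal to $z_0=(f_1+f_2+g_1+g_2)/2$. On $z_0^\perp$, the operator $\mu(fg^*+gf^*)$ has eigenvalues $0$ and $-\mu$. Projecting the eigenvector equation onto $z_0^\perp$ therefore gives $\|z_\perp\|\le a/\varepsilon\le1/8$. Up to a global sign, all four coordinates of $z$ are then at least $1/4$. Hence

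$$\langle z,(F_+-\varepsilon)z\rangle=4\kappa\langle z,f_1\rangle\langle z,e\rangle\ge2\delta .$$

The maximizer $y$ in Lemma 3.1 has norm at most $2a/(\varepsilon-2a)\le1$. The Rayleigh quotient of $H_+$ at $z+y$ is thus at least $\varepsilon+\delta$. □

**Note on divergences.** For $j\ge2$, changing signs in (9) only reflects individual bumps, on rectangles where $fg=0$. Every $f$-divergence from the product of the marginals is therefore the same for $\pi_+$ and $\pi_-$. This includes $\chi^2$ and mutual information, the two penalties used by Mary et al.

### 4.3. The Sign of the Chain Is Hard to Learn

**Lemma 4.2.** *Under (8), every audit for $\mathcal P_{\rm unif}$ uses $n\ge ca^{-2}K^{1-1/j}$ observations.*

*Proof.* Draw $\sigma$ uniformly and observe a Poisson process $\mathcal Y$ of intensity $20n\pi_\sigma$. By Chebyshev's inequality, it has fewer than $n$ points with probability below $0.06$. By Lemma 4.1, an audit then recovers $\sigma$ with error below $0.4$. With $\beta$ the binary entropy in nats, Fano's inequality gives

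$$\mathrm{MI}(\sigma;\mathcal Y)\ge\log2-\beta(0.4)>0.02.\tag{10}$$

Put $\omega=80na^2$, and suppose for contradiction that $2\omega\le K^{1-1/j}/100$.

**A layered graph.** Layer $0$ is a source with sign $+1$, and layer $j$ is a sink with sign $\sigma$. For $0<i<j$, layer $i$ consists of the $K$ cells of block $i$, with signs $\xi_I$. Join all pairs of vertices in consecutive layers.

The edges $d$ correspond to disjoint rectangles. On the rectangle of $d$, the density is $1+\mu fg+S_d\,a\psi_d$, where $\psi_d$ is known and $S_d$ is the product of the two endpoint signs. The squared norm $\|\psi_d\|^2$ is the reciprocal of the product of the two layer sizes. Given the signs, the restrictions of $\mathcal Y$ to the rectangles are independent. The rest of $\mathcal Y$ carries no information.

**One edge.** Let $p_\pm$ be the densities of the process on one rectangle when $S_d=\pm1$, and let $\nu_\pm\ge10n$ be its intensities. The Hellinger affinity of the two Poisson laws is $\exp(-\frac12\int(\sqrt{\nu_+}-\sqrt{\nu_-})^2)$. Hence

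$$\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\int(\sqrt{p_+}-\sqrt{p_-})^2\le2\int(\sqrt{\nu_+}-\sqrt{\nu_-})^2\le\omega\|\psi_d\|^2=:\eta_d\le1 .$$

Let $\iota(q)$ be the mutual information across this channel when $\Pr(S_d=1)=q$. Then

$$-\iota''(q)=\int\frac{(p_+-p_-)^2}{qp_++(1-q)p_-}\le\frac{\eta_d}{q(1-q)},$$

so $\eta_d\beta-\iota$ is concave. By Jensen's inequality, $\mathrm{MI}(\sigma;\mathcal Y_d)\le\eta_d\,\mathrm{MI}(\sigma;S_d)$ for any Markov chain $\sigma\to S_d\to\mathcal Y_d$ ending in this channel.

The right side is the information obtained by revealing $S_d$ with probability $\eta_d$, in which case we call $d$ *open*, and revealing nothing otherwise. The inequality also holds conditionally on the observations from the other edges. We may therefore replace the edges one at a time by such erasure channels without decreasing the information about $\sigma$.

**Percolation.** If no open path joins the source to the sink, flipping all signs in the open component of the sink changes $\sigma$ and preserves the observations. Thus $\mathrm{MI}(\sigma;\mathcal Y)$ is at most $\log2$ times the probability of an open path.

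A self-avoiding path from source to sink has some length $l\ge j$. There are at most $2^lK^{l-1}$ paths of length $l$, and each is open with probability $\omega^l/K^{2l-2}$. Therefore

$$\mathrm{MI}(\sigma;\mathcal Y)\le\log2\sum_{l\ge j}\frac{(2\omega)^l}{K^{l-1}}\le\frac{\log2}{99}<0.01,$$

contradicting (10). □

*Proof of the lower bounds in Theorem 2.2.* Write $n^*=n^*(\mathcal P_{\rm unif})$. We show $n^*\ge cj^{-1-1/s}N_j$ in three cases.

- If (8) holds, this follows from Lemma 4.2 and $a\le8a_j$.
- If $a>\varepsilon/8$, then $a_j>\varepsilon/64$. So $N_j\le CN_\infty$, and (7) applies. These first two cases cover $j=1$.
- If $j\ge2$ and $K=0$, then $j^{-1-1/s}N_j\le Cj^{-1-1/s}a^{-2-1/s}\le Ca^{-2}\le CN_1$. The case $j=1$ applies.

Finally, $j\ge\ell$ implies $\gamma^{1/j}\ge1/e$, and hence $N_j\le CN_\infty$. Taking the supremum over $j$ and using (7) gives $n^*\ge c\ell^{-1-1/s}N$. The inequality $n^*(\mathcal P_{\rm unif})\le n^*(\mathcal P)$ follows from inclusion. □

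## 5. Conclusion

For Hölder densities, with a spectral gap condition on the laws to be accepted, the cost of auditing a small HGR threshold is governed by hidden chains of correlations. The length of the hardest chain grows without bound as the exponent of the margin approaches that of $\varepsilon^{1+1/(2s+1)}$.

Our bounds differ by logarithmic factors. For unknown marginals, we have not shown that they always match when both $s<1/4$ and $\delta<\varepsilon^{4s+2}$. The lower bound remains valid without the gap condition, but we do not determine the rate in that case. We also leave open the conditional coefficient that Mary et al. use for equalized odds with a continuous outcome.

## References

Abbe, E. and Boix-Adserà, E. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 30, 2020.

Bickel, P. J. and Ritov, Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

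Birgé, L. and Massart, P. Estimation of integral functionals of a density. *Ann. Statist.*, 23, 1995.

Breiman, L. and Friedman, J. H. Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.*, 80, 1985.

Chaubet, Y. and Divol, V. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.

Grari, V., Ruf, B., Lamprier, S., and Detyniecki, M. Fairness-aware neural Rényi minimization for continuous features. arXiv:1911.04929, 2019.

Huang, T.-M. Testing conditional independence using maximal nonlinear conditional correlation. *Ann. Statist.*, 38, 2010.

Ingster, Yu. I. On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.*, 45, 2001.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

Kerkyacharian, G. and Picard, D. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24, 1996.

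Klaassen, C. A. J. On an inequality of Chernoff. *Ann. Probab.*, 13, 1985.

Lopez-Paz, D., Hennig, P., and Schölkopf, B. The randomized dependence coefficient. In *NIPS*, 2013.

Mary, J., Calauzènes, C., and El Karoui, N. Fairness-aware learning for continuous attributes and treatments. In *ICML*, PMLR 97, 2019.

Polyanskiy, Y. and Wu, Y. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2, 2020. arXiv:1806.04195.

Rényi, A. On measures of dependence. *Acta Math. Acad. Sci. Hungar.*, 10, 1959.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

Thépaut, S. and Verzelen, N. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551, 2021.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

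Witsenhausen, H. S. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28, 1975.

## A. Proof of Lemma 2.3

Let $\Lambda$ be the operator with kernel $\pi-\pi_U\pi_V$. It satisfies (1), and $\|\Lambda\|\le L\|T\|$. From $2n$ observations, let $\widehat\Lambda(f,g)$ be the average of $n$ independent copies of

$$\tfrac12\big(f(U)-f(U')\big)\big(g(V)-g(V')\big).$$

This is unbiased for $\langle f,\Lambda g\rangle$. Since $\pi$ and $\pi_U\pi_V$ are bounded,

$$\operatorname{Var}\widehat\Lambda(f,g)\le C\|f\|^2\|g\|^2/n.\tag{11}$$

On $\mathcal P_{\rm unif}$ we have $\Lambda=T$, which proves the last assertion of the lemma.

**Part (a).** Let $\Psi(u)$ be the vector of orthonormal piecewise Legendre polynomials spanning the range of $E_k$. Then $\|\Psi(u)\|^2\le Ck$ and $\mathbb E\Psi(U)\Psi(U)^*\preceq L\,\mathrm{Id}$, and likewise for $V$. The centred matrix summands $X$ of $E_k\widehat\Lambda E_k$ therefore have $\|X\|$, $\|\mathbb EXX^*\|$ and $\|\mathbb EX^*X\|$ all at most $Ck$.

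For such summands and $x\le1$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability that their average has norm above $x$ by $2Dk\exp(-cnx^2/k)$. Fix a small constant $c_1$. With the constants in (a) large enough, this bound and (1) give $\|E_k\widehat\Lambda E_k-\Lambda\|\le c_1\varepsilon$ with probability at least $0.95$.

Estimate each marginal by a histogram on a sufficiently large constant number of dyadic cells, clipped below at $1/L$. With a constant number of observations, their inverse square roots are uniformly within $c_1$ of $\pi_U^{-1/2}$ and $\pi_V^{-1/2}$ with probability at least $0.95$.

Obtain $T_0$ by multiplying $E_k\widehat\Lambda E_k$ on each side by these step functions, which commute with $E_k$. Then $\|T_0-T\|\le Cc_1(\varepsilon+\|T\|)$, which proves (a) for small $c_1$.

**Part (b): construction.** Partition each axis into $M=\lceil C\zeta^{-1/r}\rceil$ equal cells. Let $\bar\pi_U,\bar\pi_V$ be the cellwise averages of the marginals.

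Draw a Poisson$(n)$ number of fresh observations. The counts $Y_I$ of $U$-values in the cells are independent Poisson variables with means $\nu_I=n\bar\pi_U|_I/M\ge n/(LM)$. Define a step function $\widehat A$ by

$$\widehat A_I=\sqrt{n/M}\;\rho(Y_I),\qquad\rho(y)=\frac{y!}{\Gamma(y+3/2)}.$$

Define $\widehat B$ in the same way for $V$, from another independent sample. Put $\widehat T(f,g)=\widehat\Lambda(\widehat Af,\widehat Bg)$.

The series $\operatorname{erf}(x)=e^{-x^2}\sum_{y\ge0}x^{2y+1}/\Gamma(y+3/2)$ gives

$$\mathbb E\widehat A_I=(\bar\pi_U|_I)^{-1/2}\operatorname{erf}(\sqrt{\nu_I}).\tag{12}$$

For $Y\sim\mathrm{Poisson}(\nu)$, the Poincaré inequality states that $\operatorname{Var}\rho(Y)\le\nu\,\mathbb E(\rho(Y+1)-\rho(Y))^2$ (Klaassen, 1985). Here

$$|\rho(y+1)-\rho(y)|=\frac{\rho(y)}{2y+3}\le C(y+1)^{-3/2},\qquad\mathbb E(Y+1)^{-3}\le6\nu^{-3}.$$

Hence $\operatorname{Var}\widehat A_I\le CM/n$ and $\mathbb E\widehat A_I^2\le C$. The same bounds hold for $\widehat B$.

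**Variance.** By (11), the expected conditional variance of $\widehat T(f,g)$ given $\widehat A,\widehat B$ is at most $C\|f\|^2\|g\|^2/n$. The conditional mean is $\sum_{I,I'}\widehat A_I\widehat B_{I'}c_{II'}$, where

$$|c_{II'}|=\Big|\int_{I\times I'}fg\,(\pi-\pi_U\pi_V)\Big|\le\frac CM\|f\|_{L^2(I)}\|g\|_{L^2(I')}.$$

By the Efron–Stein inequality, its variance is at most

$$\sum_I\operatorname{Var}(\widehat A_I)\ \mathbb E\Big(\sum_{I'}\widehat B_{I'}c_{II'}\Big)^2$$

plus the symmetric term. Each of the two is at most $(CM/n)\,\|f\|^2\|g\|^2/M$, as required.

**Bias.** Let $\Phi$ and $\Phi'$ be multiplication by $\sqrt{\pi_U/\bar\pi_U}$ and $\sqrt{\pi_V/\bar\pi_V}$. Both are within $CM^{-r}$ of the identity, so $\|\Phi T\Phi'-T\|\le\zeta\|T\|/2$.

By (12), $\widetilde T$ is $\Phi T\Phi'$ multiplied on each side by the erf factors. Since $1-\operatorname{erf}(\sqrt\nu)\le e^{-\nu}$, the assumption on $n$ gives $\|\widetilde T-\Phi T\Phi'\|\le\zeta^2\|T\|/2$. This proves $\|\widetilde T-T\|\le\zeta\|T\|$.

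It remains to show that the norm changes only at second order. Let $G$ be the cell-averaging projection and let $\Omega=\Phi^2-\mathrm{Id}$. Then $G\Omega G=0$ and $\|\Omega\|\le CM^{-r}$. For any operator $W$ with $\|(\mathrm{Id}-G)W\|\le CM^{-r}$, the operator

$$W^*\Omega W=W^*(\mathrm{Id}-G)\Omega W+W^*G\Omega(\mathrm{Id}-G)W$$

has norm at most $CM^{-2r}\|W\|$. Thus $|\|\Phi W\|^2-\|W\|^2|\le CM^{-2r}\|W\|$, and so $|\|\Phi W\|-\|W\||\le CM^{-2r}$.

The kernel of $T$ is $r$-Hölder. We can therefore apply this first to $W=T$, and then, with $\Phi'$ in place of $\Phi$, to $W=T^*\Phi$. This gives $|\|\Phi T\Phi'\|-\|T\||\le CM^{-2r}\le\zeta^2/2$. Since $\|T\|\le1$, we conclude that $|\|\widetilde T\|-\|T\||\le\zeta^2$. □
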